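\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mean}{\operatorname{Mean}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{Uniform Mean Estimation by Rounding and Copying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two main theorems of \citet{ddh} on estimating the mean of a distribution on $\{0,1\}^\NN$ in the $\ell_\infty$ norm: a collection with separable mean vectors is UME-learnable, and so is a countable union of UME-learnable collections. The original proofs test candidate mean vectors and reconcile the winners across a sequence of scales. Our proof never tests a candidate. We round the candidates, group the coordinates on which all the rounded values agree, and copy one empirical mean to each group. The analysis is one triangle inequality and one variance bound, and it yields both theorems.
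\end{abstract}

\section{Introduction}
The theory of \citet{vc} describes when empirical means converge to true means uniformly over a class of binary functions. If the class is countable, a data point can be recorded as the sequence of values that the functions take on it. We then have $n$ independent draws from a distribution $\mu$ on $\{0,1\}^\NN$ with mean vector $q$, and we seek an estimate $\tilde q$ with
\begin{equation}\label{eq:goal}
\E\norm{\tilde q-q}=\E\sup_{j\in\NN}|\tilde q_j-q_j|\xrightarrow{n\to\infty}0 .
\end{equation}
\citet{ckw} asked what is gained when $\tilde q$ need not be the empirical mean $\hat q$. \citet{ddh} call a collection $\QQ$ \emph{Uniform Mean Estimation (UME) learnable} if one algorithm achieves \eqref{eq:goal} for all $\mu\in\QQ$. They prove that separability of the mean vectors suffices, and that countable unions preserve UME-learnability. The second result settles a conjecture of \citet{ckw}.

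The idea of our proof is visible in the standard example where the empirical mean fails. If the coordinates are independent fair coins, then almost surely some coordinate shows $n$ ones, and $\norm{\hat q-q}=\frac12$. However, all coordinates have the same mean, so it is enough to estimate the first one and copy the answer to the others. The same remedy works whenever we can split $\NN$ into finitely many groups on each of which $q$ is nearly constant. Rounding any good approximation of $q$ gives such a partition, and \emph{every refinement of such a partition is another one}. Given several candidate approximations, we can therefore take the common refinement of their partitions. We never need to find out which candidate was good.

\subsection*{Our Contributions}
\begin{itemize}
\item \textbf{One Lemma for Both Theorems:} We derive the separability theorem (Theorem~\ref{thm:sep}) and the union theorem (Theorem~\ref{thm:union}), in full generality, from a single inequality (Lemma~\ref{lem:copy}). The theorems are due to \citet{ddh}; our contribution is the algorithm and the proof. The only probabilistic estimate it uses is the variance of a sample mean.
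\item \textbf{No Selection Step:} The algorithm has no tests, no distances between candidates, no minimization and no loop over scales. Its $j^{\mathrm{th}}$ output depends only on the first $j$ coordinates of its inputs. In contrast, no deterministic rule can reliably select a good candidate from finitely many entries (Proposition~\ref{prop:select}).
\end{itemize}

\section{Related Works}
\textbf{UME-learnability.}
\citet{ck} characterize the class $LGC$ of product measures for which the empirical mean satisfies \eqref{eq:goal}, and \citet{ckw} enlarge this class using other estimators. \citet{ddh} allow arbitrary distributions and give separate arguments for their two theorems. For separability, they scan a countable $\eps$-cover for the first vector that passes a test, and analyze the scan with Hoeffding's inequality and the Borel--Cantelli lemma. For unions, they run the given learners on half of the data and hold a pairwise tournament on the other half. In both cases they repeat the procedure for $\eps=\frac12,\frac14,\ldots$ and intersect balls around the winners. We keep their sample split and their use of a growing finite list of candidates, and replace the rest.

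\medskip\noindent
\textbf{Minimum Distance Selection.}
The standard way to shorten a tournament argument is the minimum distance method of \citet{yatracos}; see also \citet{dl} and \citet{gold}. In our setting, one would find for each pair of candidates a coordinate that nearly attains their $\ell_\infty$ distance, select the candidate closest to $\hat q$ on these coordinates, and compare it with the best candidate through the coordinate of that pair. We have not seen this written out for UME-learnability, but we regard it as the simplest proof available from known methods. It removes the loop over scales and loses a factor $3$ relative to the best candidate. Our proof also removes the pairwise distances, the search for coordinates witnessing them, and the selection, and it loses a factor $2$. The price is a worse dependence on the number of candidates, which does not affect either theorem. In density estimation, \citet{bkm} showed that leaving the list of candidates improves the factor from $3$ to $2$.

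\medskip\noindent
\textbf{Estimation Through Representatives.}
Both ingredients of our algorithm have precedents. \citet{bk} and \citet{hms} use part of the sample to choose finitely many representatives of a function class, estimate their means on the remainder, and extend the estimates to the class. There, a function is matched to its representative by their values on sample points or on a grid built from them. We match coordinates by the outputs of candidate learners, and matched coordinates may well be independent random variables. Grouping inputs by the joint predictions of several learners is the idea behind the combined classifier of \citet{moj} and its regression analogue by \citet{cobra}. We apply that idea to coordinates, under the $\ell_\infty$ loss.

\subsection{Notation}
We let $\NN=\{1,2,\ldots\}$ and $[k]=\{1,\ldots,k\}$, and $\log$ is the natural logarithm. Subscripts index coordinates and superscripts index vectors. A sample $S=(X^{(1)},\ldots,X^{(n)})\sim\mu^n$ has empirical mean $\hat q=\frac1n\sum_{t=1}^nX^{(t)}$. The coordinates of a data point may be arbitrarily dependent.

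\section{Definitions and Main Results}
We work in the framework of \citet{ddh}. For $X\sim\mu$, let $\Mean(\mu)=(\E X_j)_{j\in\NN}$, and let $\Mean(\QQ)=\{\Mean(\mu):\mu\in\QQ\}$. An algorithm $\A$ specifies for each $n$ a map from $(\{0,1\}^\NN)^n$ to $[0,1]^\NN$, understood to be measurable for the product $\sigma$-algebras.

\begin{definition}
An algorithm $\A$ \textbf{UME-learns} $\QQ$ if $\E_{S\sim\mu^n}\norm{\A(S)-\Mean(\mu)}\to0$ for each $\mu\in\QQ$. If such an algorithm exists, $\QQ$ is \textbf{UME-learnable}.
\end{definition}

\begin{definition}
A set $C\subseteq[0,1]^\NN$ is an \textbf{$\eps$-cover} of $\Mean(\QQ)$ if each $q\in\Mean(\QQ)$ has some $a\in C$ with $\norm{a-q}<\eps$. The collection $\QQ$ has \textbf{separable} mean vectors if a countable $\eps$-cover exists for all $\eps>0$.
\end{definition}

\paragraph{Main Results} We give new proofs of the following statements.
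\begin{itemize}
\item Every collection with separable mean vectors, and in particular every countable collection, is UME-learnable (Theorem~\ref{thm:sep}).
\item Every countable union of UME-learnable collections is UME-learnable (Theorem~\ref{thm:union}).
\end{itemize}
Sections~\ref{sec:sep} and~\ref{sec:union} contain the complete proofs and use nothing that comes after them.

\section{Separability Implies UME-learnability}\label{sec:sep}
Algorithm~\ref{alg:copy} receives candidate vectors $a^1,\ldots,a^k\in[0,1]^\NN$, a resolution $m\in\NN$ and a sample $S$.

\begin{algorithm}[H]
\caption{Round and Copy $(a^1,\ldots,a^k;\,m;\,S)$}\label{alg:copy}
\begin{algorithmic}
\State Give each coordinate $j$ the label $(\lfloor ma^1_j\rfloor,\ldots,\lfloor ma^k_j\rfloor)\in\{0,\ldots,m\}^k$.
\State Let $r(j)$ be the first coordinate that has the same label as $j$.
\State \Return $\tilde q$ given by $\tilde q_j=\hat q_{r(j)}$, where $\hat q$ is the empirical mean of $S$.
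\end{algorithmic}
\end{algorithm}

Since $r(j)\le j$ is determined by the first $j$ labels, $\tilde q_j$ is a measurable function of the first $j$ coordinates of the inputs. The next lemma shows that one accurate candidate makes the output accurate. The other candidates only increase the number of labels.

\begin{lemma}\label{lem:copy}
Fix $a^1,\ldots,a^k\in[0,1]^\NN$ and $m\in\NN$. For every distribution $\mu$ on $\{0,1\}^\NN$, with $q=\Mean(\mu)$, the output of Algorithm~\ref{alg:copy} satisfies
\[
\E_{S\sim\mu^n}\norm{\tilde q-q}\le 2\min_{i\in[k]}\norm{a^i-q}+\frac1m+\sqrt{\frac{(m+1)^k}{n}} .
\]
\end{lemma}
\begin{proof}
The set $R=\{r(j):j\in\NN\}$ does not depend on $S$ and contains at most one coordinate per label, so $|R|\le(m+1)^k$. For $i\in[k]$, $j\in\NN$ and $s=r(j)$,
\[
|\tilde q_j-q_j|\le|\hat q_s-q_s|+|q_s-a^i_s|+|a^i_s-a^i_j|+|a^i_j-q_j| .
\]
The third term is less than $1/m$ because $s$ and $j$ share a label. Hence
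\begin{equation}\label{eq:pointwise}
\norm{\tilde q-q}\le 2\min_{i\in[k]}\norm{a^i-q}+\frac1m+\max_{s\in R}|\hat q_s-q_s| .
\end{equation}
Finally, $\bigl(\E\max_{s\in R}|\hat q_s-q_s|\bigr)^2\le\E\sum_{s\in R}(\hat q_s-q_s)^2=\sum_{s\in R}q_s(1-q_s)/n\le|R|/n$.
\end{proof}

We now let $k$ and $m$ grow slowly with $n$. Take both equal to $k_n=\lceil\sqrt{\log(n+1)}\,\rceil$. Then $k_n\to\infty$ and $k_n\log(k_n+1)=o(\log n)$, so
\[
\delta_n:=\frac1{k_n}+\sqrt{\frac{(k_n+1)^{k_n}}{n}}\xrightarrow{n\to\infty}0 .
\]

\begin{theorem}[\citealp{ddh}]\label{thm:sep}
Every collection $\QQ$ with separable mean vectors is UME-learnable.
\end{theorem}
\begin{proof}
Take a countable $\frac1t$-cover of $\Mean(\QQ)$ for each $t\in\NN$, and list all their elements as $a^1,a^2,\ldots$, with repetitions allowed. On a sample $S$ of size $n$, run Algorithm~\ref{alg:copy} on $(a^1,\ldots,a^{k_n};k_n;S)$. Each $q\in\Mean(\QQ)$ has $\inf_i\norm{a^i-q}=0$, so Lemma~\ref{lem:copy} gives
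\[
\E\norm{\tilde q-q}\le2\min_{i\le k_n}\norm{a^i-q}+\delta_n\xrightarrow{n\to\infty}0 .\qedhere
\]
\end{proof}

\section{Countable Unions Preserve UME-learnability}\label{sec:union}
For unions we use the same algorithm, with the candidates supplied by the given learners.

\begin{theorem}[\citealp{ddh}]\label{thm:union}
If $\QQ_1,\QQ_2,\ldots$ are UME-learnable, then so is $\bigcup_{i\in\NN}\QQ_i$.
\end{theorem}
\begin{proof}
Let $\A_i$ UME-learn $\QQ_i$. Split the data into halves $S_1,S_2$ of size $n$, discarding one point if the total is odd, and run Algorithm~\ref{alg:copy} on $(\A_1(S_1),\ldots,\A_{k_n}(S_1);k_n;S_2)$. Let $\mu\in\QQ_i$ have mean $q$, and let $n$ be large enough that $k_n\ge i$. As $S_2$ is independent of $S_1$, we may apply Lemma~\ref{lem:copy} for each value of $S_1$ and then average over $S_1$:
\[
\E\norm{\tilde q-q}\le2\,\E\norm{\A_i(S_1)-q}+\delta_n\xrightarrow{n\to\infty}0 .\qedhere
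\]
\end{proof}

\section{Examples}
\citet{ckw} conjectured that $LGC\cup\QQ$ is learnable when $\QQ$ is a countable collection of product measures whose means satisfy a separation condition. As in \citet{ddh}, this follows without the condition: the empirical mean learns $LGC$ by definition, Theorem~\ref{thm:sep} applies to $\QQ$, and Theorem~\ref{thm:union} combines the two.

Theorem~\ref{thm:union} also covers non-separable pieces, such as the following collection of \citet{ddh}. Identify $\NN$ with the nodes of the infinite binary tree. For each infinite branch from the root, $\QQ_{tree}$ contains the product measure with mean $\frac23$ on the branch and $\frac13$ elsewhere. These uncountably many mean vectors are at mutual distance $\frac13$, so they have no countable $\frac16$-cover. For completeness we include their path-averaging argument, arranged to decide one node at a time. It uses the inequality of \citet{hoeffding}: an average of $N$ independent $[0,1]$-valued variables exceeds its mean by at least $t>0$ with probability at most $e^{-2Nt^2}$, and likewise for the lower tail.

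\begin{proposition}[\citealp{ddh}]
The mean of every $\mu\in\QQ_{tree}$ is recovered exactly, almost surely, by one algorithm using any $n\ge13$ data points. In particular, $\QQ_{tree}$ is UME-learnable.
\end{proposition}
\begin{proof}
Let $M_d(v)$ be the largest average of $\hat q$ along a downward path of $d$ nodes starting at $v$. Output $\frac23$ at $v$ if $\limsup_dM_d(v)>\frac12$, and $\frac13$ otherwise. If $v$ is on the branch, the strong law of large numbers along the branch gives $\limsup_dM_d(v)\ge\frac23$ almost surely. If $v$ is off the branch, so are its descendants, and $\prob(M_d(v)\ge\frac12)\le2^de^{-nd/18}$. This is summable in $d$ for $n\ge13$, so $\limsup_dM_d(v)\le\frac12$ almost surely by the Borel--Cantelli lemma. There are countably many nodes, so almost surely all outputs are correct.
\end{proof}

Our last example shows a difference between copying and selecting. A \emph{finite selection rule} is a deterministic rule that receives a sample and two candidates, adaptively reads finitely many entries of the candidates, and names one of the two.

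\begin{proposition}\label{prop:select}
Let $\mu$ be the point mass at the zero vector. For every finite selection rule there are two algorithms, one of which always returns $\Mean(\mu)$, such that the output selected by the rule has error $1$ for infinitely many $n$.
\end{proposition}
\begin{proof}
Run the rule on $n$ zero data points and two zero candidates. It reads no coordinate beyond some $L_n$ and names some $i_n\in\{1,2\}$. Choose $i$ with $i_n=i$ infinitely often. At sample size $n$, let $\A_i$ return the indicator vector of coordinate $L_n+1$, and let the other algorithm return zero. The rule sees the same entries as before, so it still names $i_n$.
\end{proof}

\section{Conclusion}
Both general theorems on UME-learnability follow from the fact that a partition on which the mean is nearly constant keeps this property when refined. A list of candidates yields one finite partition that is as good as the best candidate, and a finite partition leaves only finitely many means to estimate. The two theorems differ only in whether the candidates are fixed in advance or computed from half of the data.

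\section{Extensions and open problems}
\begin{itemize}
\item The proofs of \citet{ddh} give some guarantees beyond the statements of their theorems: a polynomially decaying overhead for unions, almost sure convergence under separability, outputs in $\Mean(\QQ)$, and eventual exact recovery for countable collections. Appendix~\ref{app:finer} derives these from \eqref{eq:pointwise}.
\item They also extend the separability theorem to uncountable coordinate sets, using a further algorithm with a comparison oracle. Appendix~\ref{app:uncountable} shows that our proof already covers this case.
\item We do not recover their finite-sample bound for totally bounded mean vectors, whose sample size is logarithmic in the number $k$ of candidates. Our bound \eqref{eq:hp} needs a sample size roughly linear in $k$. Can logarithmic dependence be achieved with the factor $2$ by an algorithm whose $j^{\mathrm{th}}$ output reads only the first $j$ coordinates?
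\end{itemize}

\appendix
\section{Finer guarantees from the same inequality}\label{app:finer}
Run Algorithm~\ref{alg:copy} with $m=n$. Hoeffding's inequality and a union bound give
\[
\prob\Bigl(\max_{s\in R}|\hat q_s-q_s|\ge t\Bigr)\le2(n+1)^ke^{-2nt^2}.
\]
By \eqref{eq:pointwise}, with probability at least $1-2(n+1)^{-2}$,
\begin{equation}\label{eq:hp}
\norm{\tilde q-q}\le2\min_{i\in[k]}\norm{a^i-q}+\eta_n,
\qquad
\eta_n=\frac1n+\sqrt{\frac{(k+2)\log(n+1)}{2n}} .
\end{equation}
Take $k=\lceil\log(n+1)\rceil$, so that $\eta_n=O(\log n/\sqrt n)$.

\paragraph{Rate for unions.}
Let $\mu\in\QQ_i$ in Theorem~\ref{thm:union}. Apply \eqref{eq:hp} conditionally on $S_1$ and recall that the error never exceeds $1$. Once $k\ge i$,
\[
\E\norm{\tilde q-q}\le2\,\E\norm{\A_i(S_1)-q}+\eta_n+2(n+1)^{-2}.
\]

\paragraph{Almost sure convergence.}
The failure probabilities of \eqref{eq:hp} are summable, so almost surely it holds for all large $n$. With the candidates of Theorem~\ref{thm:sep}, this gives $\norm{\tilde q-q}\to0$ almost surely.

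\paragraph{Outputs in $\Mean(\QQ)$.}
Replace $\tilde q$ by any $p\in\Mean(\QQ)$ whose distance to $\tilde q$ is less than $1/n$ above the infimum. Since $q\in\Mean(\QQ)$, we have $\norm{p-q}\le2\norm{\tilde q-q}+1/n$ for every sample, however $p$ is chosen. In the separable case the choice can be made measurable by taking the first such $p$ in a fixed countable dense subset of $\Mean(\QQ)$.

\paragraph{Exact recovery for countable collections.}
Let $a^1,a^2,\ldots$ list $\Mean(\QQ)$. Return the first $a^i$ with $\norm{a^i-\tilde q}\le\eta_n$, or $a^1$ if there is none. Almost surely, for all large $n$, \eqref{eq:hp} gives $\norm{\tilde q-q}\le\eta_n$, while the finitely many vectors listed before the first occurrence of $q$ are more than $2\eta_n$ away from $q$. The output then equals $q$.

\section{Arbitrary coordinate sets}\label{app:uncountable}
\begin{theorem}[\citealp{ddh}]
Let $J$ be any set, and let $\QQ$ be a collection of distributions on the product $\sigma$-algebra of $\{0,1\}^J$. If $\QQ$ has separable mean vectors, then it is UME-learnable.
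\end{theorem}
\begin{proof}
The order of $\NN$ was used only to pick representatives. In Theorem~\ref{thm:sep} the labels do not depend on the data, so for each $n$ we may fix in advance any one coordinate for each of the finitely many labels that occur. The output and its error are then functions of the finitely many bits $X^{(t)}_s$ with $t\in[n]$ and $s\in R$, and so are measurable. The proofs of Lemma~\ref{lem:copy} and Theorem~\ref{thm:sep} now apply with $j$ ranging over $J$.
\end{proof}

\end{document}
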